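\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Adaptive supremum-norm contraction of variational approximations\\
under bounded excess Kullback--Leibler divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

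\begin{abstract}
A variational approximation inherits posterior consistency in any metric when its Kullback--Leibler divergence to the posterior stays bounded. In nonparametric problems the smallest attainable divergence can grow polynomially, while the posterior mass outside a supremum-norm ball decays too slowly to compensate. We prove that, for mean-field approximations of wavelet spike-and-slab posteriors in generalised linear models, only the excess of the divergence over its minimum matters. Product measures with excess $o(\log n)$ contract at the minimax supremum-norm rate and adapt to the local smoothness of the truth at all points simultaneously. The order $\log n$ is sharp. In Gaussian and logistic regression the same rates hold at every fixed point of coordinate ascent. The smoothness may be arbitrarily low, and the design density need only be bounded above and below.
\end{abstract}

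\section{Introduction}

Variational inference replaces a posterior $\mu_n$ by a member $\nu_n$ of a tractable family $\cF_n$, chosen to make the Kullback--Leibler (KL) divergence small \citep{blei}. \citet{nguyen} ask when $\nu_n$ inherits the consistency of $\mu_n$, and give an answer that is valid in every metric space. It suffices that both
\[
m_n=\inf_{\nu\in\cF_n}\KL(\nu\Vert\mu_n)
\]
and the optimisation error $\KL(\nu_n\Vert\mu_n)-m_n$ remain bounded. Their proof starts from a device of \citet{rayszabo}: for any event $\cB$ and any $\zeta>0$,
\begin{equation}\label{eq:RS}
\nu(\cB)\le \zeta^{-1}\left\{\KL(\nu\Vert\mu_n)+e^{\zeta}\mu_n(\cB)\right\}.
\end{equation}

The freedom to choose the metric is most valuable where earlier theory is silent. For Hellinger, R\'enyi and $L^2$-type losses, exponential posterior concentration allows $m_n$ to diverge, and optimal rates are known \citep{alquier,yang,zhanggao,rayszabo,nieman}. The supremum norm, which certifies a fitted function at every point, behaves differently. An adaptive posterior can leave a mass of polynomial order outside a ball of minimax radius \citep{hoffmann}. Then \eqref{eq:RS} needs a divergence of order at most $\log n$, whereas for the mean-field family $m_n$ can grow like a power of $n$. Pointwise results exist for a sparse Gaussian process approximation \citep{travis}, but we know of no adaptive supremum-norm rate for a variational posterior that differs from the exact one. Even for exact posteriors such rates need special arguments \citep{castillo}. For spike-and-slab priors they were obtained by \citet{hoffmann} in white noise, by \citet{yoo} in Gaussian regression with nearly uniform design and smoothness above $d/2$, and by \citet{naulet} for densities, with an extra logarithm at smoothness at most $1/2$. \citet{rockova} treat adaptation to local smoothness.

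In this paper we remove the condition on $m_n$ for this problem. Consider a nonparametric generalised linear model (GLM) on $[0,1]^d$ with true function $f_0$, and a wavelet spike-and-slab prior with inclusion odds $n^{-a}$, where $a$ is a large constant. Let $\varepsilon(x)$ be the error at $x$ given by the best local choice of resolution level. We show that \emph{every} product measure $\nu$ on the wavelet coefficients satisfies
\begin{equation}\label{eq:intro}
\nu\big\{|f(x)-f_0(x)|>C\varepsilon(x)\ \text{for some }x\big\}\le\frac{\KL(\nu\Vert\mu_n)-m_n}{\log n}+n^{-2}.
\end{equation}
If $f_0$ has smoothness $s>0$ at $x$, then $\varepsilon(x)$ is at most of order $(\log n/n)^{s/(2s+d)}$. In Gaussian models this is the minimax supremum-norm rate \citep{stone} and the optimal adaptive pointwise rate \citep{lepski}. The result covers Gaussian, logistic and Poisson regression. In the first two cases the rates also hold at all fixed points of coordinate ascent, so the nonconvex objective need not be minimised globally.

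The proof has two parts. A tilting argument reduces \eqref{eq:intro} to measures that nearly solve the mean-field equations. We then regard those equations as an elliptic system and prove a regularity theorem for it. The second part borrows three ideas from analysis. Exponential weights in an energy estimate go back to \citet{combes}, and related localisation arguments give the uniform stability of least-squares projections \citep{douglas,chen}. Decay across scales is modelled on the hole-filling method \citep{widman}. Treating a nonlinearity as a bounded measurable coefficient follows \citet{degiorgi}, and is the reason that no minimal smoothness is needed. Guarantees for all stationary points have a precedent, for point estimates in Euclidean loss, in \citet{loh}.

Section~\ref{sec:tilt} gives the tilting argument on general product spaces. Section~\ref{sec:reg} states the regularity result, Theorem~\ref{thm:reg}, and our main result, Theorem~\ref{thm:main}, which is a deterministic form of \eqref{eq:intro}. Section~\ref{sec:glm} derives the rates for GLMs in Theorem~\ref{thm:glm}. It closes with two examples, which show that \eqref{eq:RS} cannot give even consistency here and that the denominator in \eqref{eq:intro} has the right order.\\

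\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and the norm of $L^2(Q)$ is $\|\cdot\|_Q$. For functions, $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product on $[0,1]^d$. The vector $\theta$ with its coordinate $\lambda$ replaced by $u$ is $(u,\theta_{-\lambda})$. A product measure $\nu$ has factors $\nu_\lambda$, and $\nu_{-\lambda}$ is the product of all factors but $\nu_\lambda$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity.

\section{Consistency of mean-field approximations through tilting}\label{sec:tilt}

Let $\Theta=\prod_{\lambda\in\Lambda}\Theta_\lambda$ be a finite product of Polish spaces with a product prior $\Pi=\bigotimes_\lambda\pi_\lambda$. Let $\mu\propto e^{-L}\Pi$, where $L:\Theta\to\R$ is measurable and bounded below. Write $\cF$ for the family of all product probability measures, and suppose that $m=\inf_{\nu\in\cF}\KL(\nu\Vert\mu)$ is finite. For $\nu\in\cF$ with $\KL(\nu\Vert\mu)<\infty$, the coordinate ascent update of $\nu_\lambda$ is
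\[
\nu_\lambda^+\propto e^{-\ell_\lambda}\pi_\lambda,\qquad \ell_\lambda(u)=\int L(u,\theta_{-\lambda})\dd\nu_{-\lambda}.
\]
For every probability measure $q$ on $\Theta_\lambda$,
\begin{equation}\label{eq:update}
\KL(q\otimes\nu_{-\lambda}\Vert\mu)=\KL(\nu_\lambda^+\otimes\nu_{-\lambda}\Vert\mu)+\KL(q\Vert\nu_\lambda^+).
\end{equation}

\subsection{An excess-divergence inequality}

\begin{definition}
Let $\zeta\ge0$. A measure $\nu\in\cF$ is \emph{$\zeta$-stationary} if $\KL(\nu\Vert\mu)<\infty$ and $\nu_\lambda\le e^\zeta\nu_\lambda^+$ for all $\lambda$. It is a \emph{fixed point} if this holds with $\zeta=0$, that is, if $\nu_\lambda=\nu_\lambda^+$ for all $\lambda$.
\end{definition}

\begin{lemma}\label{lem:tilt}
For every Borel set $\cB$ and every $\zeta>0$, there is a $\zeta$-stationary $\nu^*$ with $\KL(\nu^*\Vert\mu)\le m+\zeta$ such that
\[
\nu(\cB)\le\frac{\KL(\nu\Vert\mu)-m}{\zeta}+\nu^*(\cB)\qquad\text{for all }\nu\in\cF.
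\]
\end{lemma}

\begin{proof}
Let $\mu^*\propto\exp(\zeta\mathds{1}_{\cB})\mu$, so that $\KL(\nu\Vert\mu^*)=\KL(\nu\Vert\mu)-\zeta\nu(\cB)+\text{constant}$. Level sets of $\KL(\cdot\Vert\mu^*)$ are weakly compact and $\cF$ is weakly closed. Hence there is a minimiser $\nu^*\in\cF$, and
\[
m-\zeta\nu^*(\cB)\le\KL(\nu^*\Vert\mu)-\zeta\nu^*(\cB)\le\KL(\nu\Vert\mu)-\zeta\nu(\cB)\qquad(\nu\in\cF).
\]
This gives both inequalities. By \eqref{eq:update} for $\mu^*$, each $\nu^*_\lambda$ equals its update for the loss $L-\zeta\mathds{1}_{\cB}$. That update is proportional to $e^{h}(\nu_\lambda^*)^+$, where $h(u)=\zeta\int\mathds{1}_{\cB}(u,\theta_{-\lambda})\dd\nu^*_{-\lambda}$ lies in $[0,\zeta]$. So $\nu^*$ is $\zeta$-stationary.
\end{proof}

With a single factor, $m=0$ and $\nu^*\le e^\zeta\mu$, and we recover a version of \eqref{eq:RS}. With several factors, the approximation error $m$ is subtracted, at the price of having to understand stationary measures.

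\subsection{A consistency criterion}

Let all of the above depend on $n$, and let $\Phi_n$ be a measurable map from $\Theta_n$ into a metric space $(\mathcal X,\varrho)$. Call $(\nu_n)$ consistent at $x_0\in\mathcal X$ if $\nu_n\{\varrho(\Phi_n,x_0)>r\}\to0$ for every $r>0$.

\begin{theorem}\label{thm:criterion}
Whatever the growth of $m_n$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every sequence $\nu_n\in\cF_n$ with $\limsup_n\{\KL(\nu_n\Vert\mu_n)-m_n\}<\infty$ is consistent at $x_0$.
\item For each $\zeta>0$, every sequence of $\zeta$-stationary measures with $\KL(\nu_n\Vert\mu_n)\le m_n+\zeta$ is consistent at $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) is a special case of (i). Conversely, apply Lemma~\ref{lem:tilt} to $\{\varrho(\Phi_n,x_0)>r\}$, let $n\to\infty$, and then let $\zeta\to\infty$.
\end{proof}

\section{A regularity approach for controlling stationary measures}\label{sec:reg}

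We now control stationary measures in the supremum norm. The data are held fixed throughout this section. The theorems and the proposition of Sections~\ref{sec:reg} and~\ref{sec:glm} are proved in Appendix~\ref{sec:proofs}.

\subsection{Setup}

Let $(V_j)_{j\ge j_0}$ be the tensor-product multiresolution analysis of \citet{cdv} on $[0,1]^d$ with $N$ vanishing moments. For $N=1$ we take the Haar system, with half-open dyadic intervals and the last interval closed. Let $P_j$ be the Lebesgue-orthogonal projection onto $V_j$, and $(\varphi_{jk})_k$ the orthonormal basis of scaling functions of level $j$. Fix $J\ge j_0$, and let $(\psi_\lambda)_{\lambda\in\Lambda}$ be the orthonormal wavelet basis of $V_J$, which has $p=2^{Jd}$ elements. Their levels $|\lambda|\in\{j_0-1,\dots,J-1\}$ are numbered so that $\{\psi_\lambda:|\lambda|<j\}$ spans $V_j$. We use only the following standard properties.
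\begin{itemize}[leftmargin=1.2cm]
\item[(W)] A scaling function or wavelet of level $j$ is bounded by $C2^{jd/2}$ and vanishes outside a set of diameter at most $C2^{-j}$, called its \emph{cell}. A ball of radius $r\ge2^{-j}$ meets at most $C(2^jr)^d$ cells of level $j$. Each $V_j$ contains the polynomials of degree less than $N$.
\end{itemize}

Write $f_\theta=\sum_\lambda\theta_\lambda\psi_\lambda$. Under the prior $\Pi$, the coefficients are independent with law
\[
\pi(\mathrm du)\propto\delta_0(\mathrm du)+e^{-\tau}e^{-V(u)}\dd u,
\]
where $\tau>0$ and the slab $e^{-V}$ is the standard Laplace or the standard normal density. Given a finite Borel measure $Q$ on $[0,1]^d$, a vector $T\in\R^\Lambda$ and a convex function $b:\R\to\R$, put
\[
\mu_n\propto e^{-L}\Pi,\qquad L(\theta)=n\left\{\int b(f_\theta)\dd Q-T^\top\theta\right\}.
\]
The family $\cF_n$ consists of all product measures on $\R^\Lambda$. In regression, $Q$ is the empirical measure of the design and $T$ is the sufficient statistic. For a bounded Borel function $f_0$, define
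\[
r_\lambda(\theta)=\int\{b'(f_\theta)-b'(f_0)\}\psi_\lambda\dd Q,\qquad \xi_\lambda=T_\lambda-\int b'(f_0)\psi_\lambda\dd Q,
\]
so that $\nabla L=n(r-\xi)$. Let $\mathbb I=\{u:|u|\le\|f_0\|_\infty+1\}$. The assumptions involve one constant $K\ge1$.
\begin{itemize}[leftmargin=1.2cm]
\item[(B1)] $K^{-1}\|\theta\|^2\le\|f_\theta\|_Q^2\le K\|\theta\|^2$ for all $\theta$.
\item[(B2)] $\mathbb I\subseteq[-K,K]$, $b$ is twice continuously differentiable with $b''>0$, and $K^{-1}\le b''\le K$ on $\mathbb I$.
\item[(B3)] $\max_\lambda|\xi_\lambda|\le K(\log n/n)^{1/2}$.
\item[(B4)] $b''\le K$ on $\R$.
\end{itemize}
No diagonal dominance or incoherence of the Gram matrix is assumed. Finally, set $t=(\tau/n)^{1/2}$, and define the local bias and the oracle error at $x$ by
\[
\beta_j(x)=\sup_{y\in[0,1]^d}\frac{|f_0(y)-P_jf_0(y)|}{(1+2^j\|y-x\|)^N},\qquad
\varepsilon(x)=\min_{j_0\le j\le J}\left\{2^{jd/2}t+\beta_j(x)\right\}.
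\]
Note that $\varepsilon(x)\le\bar\varepsilon$, where $\bar\varepsilon=p^{1/2}t+\|f_0-P_Jf_0\|_\infty$.

\subsection{A pointwise bound for stable product measures}

For a product measure $\nu$ with finite first moments, let $R_\lambda(u)=\int r_\lambda(u,\theta_{-\lambda})\dd\nu_{-\lambda}$. Put $\kappa=1/(24K^4)$.

\begin{definition}
A product measure $\nu$ with finite second moments is \emph{stable} if, for all $\lambda$ and all $u$ in the support of $\nu_\lambda$,
\[
\text{(S1)}\quad|R_\lambda(u)|\le t/\kappa,\qquad\qquad
\text{(S2)}\quad uR_\lambda(u)\le\frac{u^2}{2K^2}-\kappa t|u|.
\]
\end{definition}

Condition (S1) says that no coordinate leaves a large residual. Condition (S2) is a weak form of thresholding. Each concerns one coordinate averaged over the others, yet together they control every draw from $\nu$ at every point.

\begin{theorem}\label{thm:reg}
Assume \textup{(B1)}, \textup{(B2)} and \textup{(B4)}. There is $C_0\ge1$, depending only on $K$ and the wavelet system, with the following property. If $C_0\bar\varepsilon\le1$ and $\nu$ is stable, then
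\[
|f_\theta(x)-f_0(x)|\le C_0\,\varepsilon(x)\qquad\text{for all }x\in[0,1]^d\text{ and all $\theta$ in the support of }\nu.
\]
\end{theorem}

\subsection{Contraction under bounded excess divergence}

In the next two results we suppose that
\begin{equation}\label{eq:regime}
n\ge n_0,\qquad\tau\ge a_0\log n,\qquad C_0\bar\varepsilon\le1,
\end{equation}
where $n_0$ and $a_0$ are large enough constants, depending only on $K$ and the wavelet system. Lemma~\ref{lem:loss} shows that $L$ is then bounded below and $m_n<\infty$, so Section~\ref{sec:tilt} applies.

\begin{proposition}\label{prop:stable}
Assume \textup{(B1)--(B4)} and \eqref{eq:regime}. Let $\nu\in\cF_n$ satisfy $\KL(\nu\Vert\mu_n)\le n(\log n)^{1/2}$. Suppose that $\nu$ is $(\log n)$-stationary, or that $\max_\lambda\KL(\nu_\lambda\Vert\nu_\lambda^+)\le n^{-4}$. Then there is a product set $G$ such that $\nu(G^c)\le2n^{-3}$ and $\nu(\cdot\mid G)$ is stable.
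\end{proposition}

\begin{theorem}\label{thm:main}
Assume \textup{(B1)--(B3)} and \eqref{eq:regime}, and let
\[
\cB=\left\{\theta:|f_\theta(x)-f_0(x)|>C_0\,\varepsilon(x)\text{ for some }x\in[0,1]^d\right\}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every product measure $\nu$ satisfies
\[
\nu(\cB)\le\frac{\KL(\nu\Vert\mu_n)-m_n}{\log n}+n^{-2}.
\]
\item Under \textup{(B4)}, every fixed point $\nu$ satisfies $\nu(\cB)\le n^{-2}$.
\item Under \textup{(B4)}, start from the point mass at $0$, and update any factor whose update lowers the divergence by more than $n^{-4}$, until there is none. This stops after $O(n^5)$ updates, at a measure with $\nu(\cB)\le n^{-2}$.
\end{enumerate}
\end{theorem}

The proof also gives $\mu_n(\cB)\le n^{-2}$, so the approximation and its target obey the same bound. We have not tried to optimise the exponents in (iii).

\section{Application to nonparametric generalised linear models}\label{sec:glm}

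Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ in $[0,1]^d\times\R$, and consider the generalised posterior \citep{bissiri}
\[
\mu_n(\mathrm d\theta)\propto\exp\left[-\eta_n\sum_{i=1}^n\{b(f_\theta(X_i))-Y_if_\theta(X_i)\}\right]\Pi(\mathrm d\theta),
\]
with $p\asymp n/(\log n)^2$ and $\tau=a\log n$. The choices $b(u)=u^2/2$, $\log(1+e^u)$ and $e^u$ give Gaussian, logistic and Poisson regression, and $\eta_n=1$ gives the ordinary posterior. Only the conditional mean has to be correctly specified.

\begin{theorem}\label{thm:glm}
Assume:
\begin{itemize}[leftmargin=1.2cm]
\item[\textup{(C1)}] $X_1$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.
\item[\textup{(C2)}] $\E[Y_1\mid X_1]=b'(f_0(X_1))$ with $f_0$ continuous, and $\E[e^{c|Y_1|}\mid X_1]$ is bounded for some $c>0$.
\item[\textup{(C3)}] $b''$ is continuous and positive, and $(\eta_n)$ is bounded away from zero and infinity.
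\end{itemize}
There is $a_0$ such that, for each $a\ge a_0$, the following holds almost surely. Let $(\nu_n)$ be any sequence of product measures with
\[
\KL(\nu_n\Vert\mu_n)\le m_n+o(\log n),
\]
or, if $b''$ is bounded, any sequence of fixed points.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nu_n\{\|f_\theta-f_0\|_\infty>r\}\to0$ for every $r>0$.
\item Let $s_0,H>0$. Suppose that for every $x$ there are $s(x)\in[s_0,N]$ and a polynomial $q_x$ of degree less than $N$ with $|f_0(y)-q_x(y)|\le H\|y-x\|^{s(x)}$ for all $y$. Then, for a nonrandom $C$,
\[
\nu_n\left\{|f_\theta(x)-f_0(x)|\le C\left(\frac{\log n}{n}\right)^{s(x)/\{2s(x)+d\}}\text{ for all }x\in[0,1]^d\right\}\to1.
\]
\end{enumerate}
\end{theorem}

In particular, an $s$-H\"older truth with $0<s\le N$ is recovered in the supremum norm at the rate $(\log n/n)^{s/(2s+d)}$. The threshold $a_0$ depends on $b$, $\|f_0\|_\infty$ and the bounds in (C1)--(C3), but not on the smoothness. The exact-posterior results cited in the introduction allow larger inclusion odds. If the bounds are unknown, Theorem~\ref{thm:main} permits any $\tau$ with $\tau/\log n\to\infty$ and $\tau=o\{(\log n)^2\}$, and $\tau$ then replaces $\log n$ in the rate.

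\begin{remark}
In Gaussian regression the theorem also covers approximate minimisers over the usual family with factors $(1-\gamma)\delta_0+\gamma\mathrm N(z,\sigma^2)$. For the normal slab, every update has this form \citep{carbonetto}. For the Laplace slab, as in \citet{rayszabo}, the continuous part of a factor of the optimal product measure is proportional to $\exp\{-(u-z)^2/(2\sigma^2)-|u|\}$, with $\sigma^2\asymp1/n$. Its mean $\bar z$ satisfies $|\bar z-z|\le\sigma^2$, by integration by parts. Replace these parts, one at a time, by $\mathrm N(\bar z,\sigma^2)$. The means are preserved, so no update $\nu_\lambda^+$ changes. The log-ratio of the two densities is $2$-Lipschitz, so by \eqref{eq:update} and Gaussian concentration each replacement costs at most $2\sigma^2$. The infimum over the smaller family is therefore $m_n+O(p/n)$.
\end{remark}

The two examples below concern one model, to which Theorem~\ref{thm:glm} applies with $s=1$. Take $d=1$, the Haar basis, the normal slab, $b(u)=u^2/2$, $\eta_n=1$, standard normal errors and $f_0(x)=x$. Let the design density be $1+\frac14\sum_{i\ge1}i^{-2}e_i$, where $e_i=2^{-i/2}\sum_{|\lambda|=i}\psi_\lambda$ takes the values $\pm1$. Let $\nu$ attain $m_n$, and put $\theta_{0\lambda}=\langle f_0,\psi_\lambda\rangle$. For $|\lambda|\ge0$,
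\begin{equation}\label{eq:haar}
|\theta_{0\lambda}|=2^{-3|\lambda|/2}/4,\qquad|\theta_\lambda-\theta_{0\lambda}|\le2^{-|\lambda|/2}\|f_\theta-f_0\|_\infty.
\end{equation}
All statements hold almost surely for large $n$.

\begin{example}[The optimal divergence grows polynomially]\label{ex:gap}
Choose $j$ with $2^j\asymp n^{1/3}/\log n$. Pair each wavelet $\psi_\lambda$ of level $j$ with the wavelet $\psi_{\lambda'}$ of level $j+1$ on the left half of its cell. The mean of $\psi_\lambda(X_1)\psi_{\lambda'}(X_1)$ is $2^{-5/2}(j+1)^{-2}$. By Bernstein's inequality, the empirical means differ from this by $O(n^{-1/3})$, uniformly in $\lambda$.

Let $D$ be the event that all $2^{j+1}$ paired coefficients are nonzero. By \eqref{eq:haar} and Theorem~\ref{thm:glm}, $\nu(D)\ge1/2$. Given $D$ and the other coefficients, the paired coefficients are independent under $\nu$. Under $\mu_n$ they are Gaussian, with a precision matrix $\Omega$ made of $2\times2$ diagonal blocks, and $\Omega_{\lambda\lambda'}^2\ge cj^{-4}\Omega_{\lambda\lambda}\Omega_{\lambda'\lambda'}$. Since normal laws maximise entropy at fixed variance, the divergence from a product measure to this Gaussian is at least $\frac12\log(\prod_i\Omega_{ii}/\det\Omega)$. The chain rule gives
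\[
m_n\ge c\,2^jj^{-4}/4\ge c'\,n^{1/3}(\log n)^{-5}.
\]
\end{example}

\begin{example}[The tolerance is sharp]\label{ex:sharp}
Fix $\lambda$ of level $J-1$, and for $v\ge1$ let $D_v=\{|\theta_\lambda-\theta_{0\lambda}|\ge vt\}$. By \eqref{eq:haar}, $\|f_\theta-f_0\|_\infty\ge cv(\log n)^{-1/2}$ on $D_v$. Both $\nu_\lambda$ and $\mu_n(\cdot\mid\theta_{-\lambda})$ have the form $(1-\gamma)\delta_0+\gamma\mathrm N(z,\sigma^2)$, with $\sigma^2\asymp1/n$ and $\gamma/(1-\gamma)\ge e^{-\tau}\sigma$. Whatever the value of $z$, it follows that $\nu(D_v)$ and $\mu_n(D_v)$ are at least $n^{-Cv^2}$.

Take $v=1$. By \eqref{eq:update}, the product measure $\nu(\cdot\mid D_1)$ has divergence at most $m_n+C\log n$, and its error is at least $c(\log n)^{-1/2}$. So $o(\log n)$ cannot be replaced by $O(\log n)$ in Theorem~\ref{thm:glm}(ii). Next take $v\asymp(\log n)^{1/2}$, which gives $\mu_n\{\|f_\theta-f_0\|_\infty\ge1\}\ge\exp\{-C(\log n)^2\}$. By Example~\ref{ex:gap}, the right side of \eqref{eq:RS} for this event exceeds one for every $\zeta$ and every product measure.
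\end{example}

\appendix

\section{Proofs}\label{sec:proofs}

Until the proof of Theorem~\ref{thm:glm}, the letters $c$ and $C$ denote positive constants that depend only on $K$ and the wavelet system. We write $M=K^2$. Under (B1), (B2) and (B4), the map $\theta\mapsto r(\theta)$ is $M$-Lipschitz. By (W),
\begin{equation}\label{eq:wav}
\sum_{|\lambda|<j}|\psi_\lambda|\le C2^{jd/2},\qquad
\sum_{|\lambda|<j}|\langle\varphi_{jk},\psi_\lambda\rangle|\le C,\qquad
|P_jh(y)|\le C\sup_{\|y'-y\|\le C2^{-j}}|h(y')|.
\end{equation}
The second bound follows from the first because $\int|\varphi_{jk}|\le C2^{-jd/2}$.

We first construct the weights. Fix $x\in[0,1]^d$, $j\in\{j_0,\dots,J\}$ and $\delta\in(0,1/16]$. Let $(\phi_\alpha)$ be the orthonormal basis of $V_J$ formed by the $\varphi_{jk}$ and the $\psi_\lambda$ with $|\lambda|\ge j$. Let $l_\alpha\ge j$ and $I_\alpha$ be the level and the cell of $\phi_\alpha$. Define
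\begin{gather*}
\omega(r)=(2^jr)^{-\delta}\exp(-\delta2^jr),\qquad\rho(y)=\|y-x\|+2^{-J},\qquad\rho_\alpha=2^{-l_\alpha}+\sup_{I_\alpha}\rho,\\
w(y)=\omega(\rho(y)),\qquad w_\alpha=\omega(\rho_\alpha).
\end{gather*}
The exponential factor localises in space. The singular factor will give decay across levels.

\begin{lemma}\label{lem:weights}
Assume \textup{(B1)}. With $c$ and $C$ independent of $\delta$, and $C_\delta$ depending also on $\delta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\big\|\sum_\alpha\{(w/w_\alpha)^{\pm1}-1\}z_\alpha\phi_\alpha\big\|_Q\le C\delta\|z\|$ for either sign and all vectors $z$.
\item $\int w(y)^2(1+2^j\|y-x\|)^{2N}\dd Q(y)\le C_\delta2^{-jd}$, and the sum of $w_\alpha^2$ over the scaling functions is at most $C_\delta$.
\item $w\ge w_\alpha$ on $I_\alpha$, and $w_\alpha\ge c2^{\delta(l_\alpha-j)}$ if $x\in I_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
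We first show that
\begin{equation}\label{eq:mass}
Q\{\rho\le r\}\le Cr^d\qquad\text{for all }r>0.
\end{equation}
The set is empty if $r<2^{-J}$. Otherwise, expand the constant $1$ in the basis $(\varphi_{Jk})$, and keep the terms whose cells meet the closed ball of radius $r$ about $x$. There are at most $C(2^Jr)^d$ of them, with coefficients bounded by $C2^{-Jd/2}$. Their sum equals one on the ball, so (B1) gives \eqref{eq:mass}.

(a) Let $y\in I_\alpha$, $l=l_\alpha$ and $q_l=2^{-l}/\rho(y)$. Since $0\le\rho_\alpha-\rho(y)\le C2^{-l}$,
\[
1\le w(y)/w_\alpha\le e^{\delta D},\qquad D=\log(1+Cq_l)+C2^{j-l}.
\]
Hence $\Delta_\alpha=(w/w_\alpha)^{\pm1}-1$ satisfies $|\Delta_\alpha(y)|\le\delta De^{\delta D}$. This is at most $C\delta(q_l+2^{j-l})$ if $q_l\le1$, and at most $C\delta q_l^{1/8}$ if $q_l>1$. Put $\gamma_l=q_l+2^{j-l}$ in the first case and $\gamma_l=q_l^{-1/4}$ in the second. Summing geometric series gives $\sum_{l\ge j}\gamma_l\le C$, and in both cases $\Delta_\alpha^2/\gamma_l\le C\delta^2(1+q_l^{1/2})$. Each $y$ lies in a bounded number of cells per level, so the Cauchy--Schwarz inequality yields
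\[
\Big(\sum_\alpha\Delta_\alpha z_\alpha\phi_\alpha\Big)^2\le C\delta^2\sum_\alpha z_\alpha^2\phi_\alpha^2\big(1+q_{l_\alpha}^{1/2}\big).
\]
It remains to integrate. Splitting $\{q_l>1\}$ into the shells $\{2^i<q_l\le2^{i+1}\}$ and using \eqref{eq:mass},
\[
\int\phi_\alpha^2(1+q_l^{1/2})\dd Q\le2K+C2^{ld}\sum_{i\ge0}2^{i/2}2^{-(l+i)d}\le C.
\]

(b) By \eqref{eq:mass}, the shell $\{2^{i-1}<2^j\rho\le2^i\}$ contributes at most $C2^{-jd}2^{i(d-2\delta)}e^{-\delta2^i}(1+2^i)^{2N}$ to the integral. This is summable over $i\in\mathbb Z$. For scaling functions, $2^j\rho_\alpha\ge1$, so $w_\alpha\le\exp(-\delta2^j\rho_\alpha)$. At most $Cr^d$ of them have $2^j\rho_\alpha\le r$, for any $r\ge1$, which bounds the sum.

(c) The function $\omega$ is decreasing, and $\rho_\alpha\le C2^{-l_\alpha}$ when $x\in I_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
In Steps 1--3 we assume that $K^{-1}\le b''\le K$ on all of $\R$. Step 4 removes this assumption. Expectations are over $\theta\sim\nu$, and we write $f=f_\theta$ and $\bar f=\E f$.

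\emph{Step 1: a weighted energy estimate.} By (B1), $M^{-1}\le R_\lambda'\le M$. Thus (S1) confines the support of $\nu_\lambda$ to an interval of length $2Mt/\kappa$, and
\begin{equation}\label{eq:diam}
|\theta_\lambda-\E\theta_\lambda|\le Ct\qquad\text{on the support of }\nu.
\end{equation}
Fix $x$ and $j$, and put $S=t+2^{-jd/2}\beta_j(x)$. Decompose $f-f_0=h+v$, where
\[
h=P_j(\bar f-f_0)+(f-P_jf)=\sum_\alpha h_\alpha\phi_\alpha,\qquad v=P_j(f-\bar f)+(P_jf_0-f_0).
\]
The coefficient of $\varphi_{jk}$ in $h$ is nonrandom, and that of $\psi_\lambda$ is $\theta_\lambda$. By \eqref{eq:wav} and \eqref{eq:diam},
\begin{equation}\label{eq:v}
|v(y)|\le C2^{jd/2}S\,(1+2^j\|y-x\|)^N,
\end{equation}
so $\|wv\|_Q\le C_\delta S$ by Lemma~\ref{lem:weights}(b). Set
\[
z_\alpha=w_\alpha h_\alpha,\qquad h^\sharp=\sum_\alpha z_\alpha\phi_\alpha,\qquad h^*=\sum_\alpha w_\alpha z_\alpha\phi_\alpha,\qquad U=\int\{b'(f)-b'(f_0)\}h^*\dd Q.
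\]
We bound $\E U$ from both sides in terms of $\mathcal E=(\E\|z\|^2)^{1/2}$.

Write $b'(f)-b'(f_0)=A\,(f-f_0)$, where the measurable function $A$ takes values in $[K^{-1},K]$. Then $U=\int A\,(wh+wv)(h^*/w)\dd Q$. By Lemma~\ref{lem:weights}(a), both $wh$ and $h^*/w$ lie within $C\delta\|z\|$ of $h^\sharp$ in $L^2(Q)$. Together with (B1), this gives
\[
U\ge(M^{-1}-C\delta)\|z\|^2-C_\delta S\|z\|.
\]
Fix $\delta$, once and for all, so that $C\delta\le1/(4M)$. Then $\E U\ge3\mathcal E^2/(4M)-CS\mathcal E$.

For the upper bound, (S1) gives $|\E r_\lambda|=|\E R_\lambda(\theta_\lambda)|\le t/\kappa$. By \eqref{eq:wav},
\[
\Big|\E\int\{b'(f)-b'(f_0)\}\varphi_{jk}\dd Q\Big|=\Big|\sum_{|\lambda|<j}\langle\varphi_{jk},\psi_\lambda\rangle\E r_\lambda\Big|\le Ct.
\]
The scaling functions have nonrandom coefficients. By Lemma~\ref{lem:weights}(b) and the Cauchy--Schwarz inequality, they contribute at most $Ct\mathcal E$ to $\E U$. By (S2), the wavelets contribute
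\[
\sum_{|\lambda|\ge j}w_\lambda^2\,\E[\theta_\lambda R_\lambda(\theta_\lambda)]\le\frac{\mathcal E^2}{2M}.
\]
Comparing the two bounds, we obtain
\begin{equation}\label{eq:energy}
\mathcal E\le CS,\qquad\text{and hence}\qquad\E\|w(f-f_0)\|_Q\le CS.
\end{equation}

\emph{Step 2: the fine coefficients vanish.} By \eqref{eq:energy} and Lemma~\ref{lem:weights}(c),
\begin{equation}\label{eq:coef}
\E|h_\alpha|\le CS2^{-\delta(l_\alpha-j)}\qquad\text{if }x\in I_\alpha.
\end{equation}
Let $|\lambda|\ge j$ and $x\in I_\lambda$. Since $w\ge w_\lambda$ on $I_\lambda$, we have $|\E r_\lambda|\le K^{3/2}w_\lambda^{-1}\E\|w(f-f_0)\|_Q$. Therefore
\[
|R_\lambda(0)|\le|\E r_\lambda|+M\E|\theta_\lambda|\le CS2^{-\delta(|\lambda|-j)}.
\]
Suppose that $\beta_j(x)\le2^{jd/2}t$, so that $S\le2t$. There is then a constant $l_0$ such that $|R_\lambda(0)|\le\kappa t$ whenever $|\lambda|\ge j+l_0$. For such $\lambda$ and any $u\ne0$, we get $uR_\lambda(u)\ge u^2/M-\kappa t|u|$, which violates (S2). Hence $\nu_\lambda=\delta_0$.

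\emph{Step 3: the pointwise bound.} Call $j$ admissible if $j=J$ or $\beta_j(x)\le2^{jd/2}t$. For admissible $j$, Step 2 shows that only levels below $j+l_0$ contribute to $h(x)$. There are boundedly many such terms, each at most $C2^{jd/2}S$ by \eqref{eq:diam} and \eqref{eq:coef}. With \eqref{eq:v}, this proves that on the support of $\nu$,
\begin{equation}\label{eq:point}
|f(x)-f_0(x)|\le C\{2^{jd/2}t+\beta_j(x)\}.
\end{equation}
When $j=J$ there are no wavelets among the $\phi_\alpha$, and (S2) was not used. We record, for $C_0$ large enough, that
\begin{equation}\label{eq:levelJ}
\text{(S1) alone implies }\|f_\theta-f_0\|_\infty\le C_0\bar\varepsilon\text{ on the support of }\nu.
\end{equation}

For $j'\ge j$ we have $f_0-P_{j'}f_0=(\mathrm{Id}-P_{j'})(f_0-P_jf_0)$, so \eqref{eq:wav} gives $\beta_{j'}(x)\le C\beta_j(x)$. Let $j_*$ be the smallest admissible level, and put $\varepsilon_j=2^{jd/2}t+\beta_j(x)$. If $j>j_*$, then $\varepsilon_{j_*}\le2\cdot2^{j_*d/2}t\le2\varepsilon_j$. If $j<j_*$, then $j_*-1$ is not admissible, so
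\[
\varepsilon_{j_*}\le2^{d/2}\beta_{j_*-1}(x)+\beta_{j_*}(x)\le C\beta_j(x).
\]
Thus $\varepsilon_{j_*}\le C\varepsilon(x)$, and \eqref{eq:point} at $j_*$ gives the conclusion.

\emph{Step 4: degenerate curvature.} Now assume only (B1), (B2) and (B4). Let $\tilde b$ be the twice continuously differentiable function that equals $b$ on $\mathbb I$ and has constant second derivative on each component of $\R\setminus\mathbb I$. Then $K^{-1}\le\tilde b''\le K$. Let $\tilde r$ be defined from $\tilde b$. Consider the Hilbert space of square-integrable random vectors $\tilde\theta$ in which each $\tilde\theta_\lambda$ is a function of $\theta_\lambda$. On it, the functional
\[
\tilde\theta\mapsto\E\Big[\int\{\tilde b(f_{\tilde\theta})-b'(f_0)f_{\tilde\theta}\}\dd Q-\sum_\lambda R_\lambda(\theta_\lambda)\tilde\theta_\lambda\Big]
\]
is differentiable and strongly convex. Its minimiser satisfies
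\begin{equation}\label{eq:match}
\E[\tilde r_\lambda(\tilde\theta)\mid\theta_\lambda]=R_\lambda(\theta_\lambda)=\E[r_\lambda(\theta)\mid\theta_\lambda]\qquad\text{for all }\lambda.
\end{equation}
The coordinates of $\tilde\theta$ are independent, and \eqref{eq:match} shows that its law satisfies (S1) for $\tilde b$. By \eqref{eq:levelJ} and $C_0\bar\varepsilon\le1$, the function $f_{\tilde\theta}$ takes values in $\mathbb I$ almost surely. So $\tilde r(\tilde\theta)=r(\tilde\theta)$. Multiply \eqref{eq:match} by $\theta_\lambda-\tilde\theta_\lambda$, take expectations and sum over $\lambda$, to get
\[
\E\int\{b'(f_\theta)-b'(f_{\tilde\theta})\}(f_\theta-f_{\tilde\theta})\dd Q=0.
\]
As $b'$ is strictly increasing, (B1) forces $\theta=\tilde\theta$ almost surely. Hence $r=\tilde r$ on the support of $\nu$, so $\nu$ is stable for $\tilde b$, and Steps 1--3 apply.
\end{proof}

From now on, \eqref{eq:regime} is in force. It implies $p\tau\le n$ and $n^{-1/2}\le t\le1$. We take $a_0\ge(8K/\kappa)^2$, so that (B3) gives $|\xi_\lambda|\le\kappa t$.

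\begin{lemma}\label{lem:loss}
Under \textup{(B1)--(B3)}, $L$ has a minimiser $\hat\theta$ such that $f_{\hat\theta}$ takes values in $\mathbb I$, and $L(0)-L(\hat\theta)\le Cn$.
\end{lemma}

\begin{proof}
The loss formed with $\tilde b$ is strongly convex, so it has a minimiser $\hat\theta$, and $\tilde r(\hat\theta)=\xi$. The point mass at $\hat\theta$ satisfies (S1) for $\tilde b$, so $f_{\hat\theta}$ takes values in $\mathbb I$ by \eqref{eq:levelJ}. Hence $\nabla L(\hat\theta)=0$, and $\hat\theta$ minimises the convex function $L$. Finally, $\|\hat\theta\|\le K$, and $\|\nabla^2L\|\le nM$ on the segment from $0$ to $\hat\theta$.
\end{proof}

We subtract a constant so that $\min L=0$, and write
\[
F(\nu)=\int L\dd\nu+\KL(\nu\Vert\Pi)=\KL(\nu\Vert\mu_n)-\log Z,\qquad Z=\int e^{-L}\dd\Pi.
\]
Then
\begin{equation}\label{eq:F0}
0\le-\log Z\le F(\delta_0)\le L(0)+p\log2\le Cn,\qquad\text{and so}\qquad m_n\le Cn.
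\end{equation}
Let $\Gamma=n^2$ for the Laplace slab and $\Gamma=(n\log n)^{1/2}$ for the normal slab. In both cases $V$ is $2(n\log n)^{1/2}$-Lipschitz on $[-\Gamma-1,\Gamma+1]$, and
\begin{equation}\label{eq:tail}
\int_{|u|>\Gamma}e^{|u|/2}\,\pi(\mathrm du)\le e^{-(n\log n)/4}.
\end{equation}

\begin{lemma}\label{lem:one}
Let $\ell:\R\to[0,\infty)$ have an $nM$-Lipschitz derivative, and let $q\propto e^{-\ell}\pi$. Let $G(\ell)$ be the compact set of $u\in[-\Gamma,\Gamma]$ such that
\[
\text{either}\quad u=0\text{ and }|\ell'(0)|\le(2M+3)nt,\qquad\text{or}\quad|u|\ge\frac{t}{3M}\text{ and }|\ell'(u)|\le\kappa nt.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item $q\{[-\Gamma,\Gamma]\setminus G(\ell)\}\le n^{-10}$.
\item If $u\in G(\ell)$ and $|R-\ell'(u)/n|\le2\kappa t$, then $|R|\le t/\kappa$ and $uR\le u^2/(2M)-\kappa t|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Recall that $nt^2=\tau$. There are three ways to lie outside $G(\ell)$.

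First, let $v=\pm\kappa t/M$. Since $\ell(u-v)\le\ell(u)-v\ell'(u)+nMv^2/2$,
\[
\int_{-\Gamma}^{\Gamma}e^{v\ell'(u)}e^{-\ell(u)-V(u)}\dd u\le\exp\left\{\frac{nMv^2}{2}+2|v|(n\log n)^{1/2}\right\}\int e^{-\ell(u)-V(u)}\dd u.
\]
The exponent is at most $3\kappa^2\tau/(4M)$, by the choice of $a_0$. By Markov's inequality, the set $\{0<|u|\le\Gamma,\ |\ell'(u)|>\kappa nt\}$ has $q$-mass at most $2e^{-\kappa^2\tau/(4M)}$.

Second, if $0<|u|<t/(3M)$ and $|\ell'(u)|\le\kappa nt$, then $\ell(0)\le\ell(u)+\tau/2$. These points have total mass at most $e^{-\tau}e^{\tau/2}q\{0\}\le e^{-\tau/2}$.

Third, suppose that $|\ell'(0)|>(2M+3)nt$. Then $\ell(u)\le\ell(0)-3\tau$ on one of the intervals $[t,2t]$ and $[-2t,-t]$. That interval has mass at least $cte^{2\tau}q\{0\}$. As $t\ge e^{-\tau}$, we get $q\{0\}\le Ce^{-\tau}$.

The three bounds sum to at most $n^{-10}$ if $a_0$ and $n_0$ are large.

(b) We have $|R|\le(2M+5)t\le t/\kappa$, since $\kappa=1/(24M^2)$. The second inequality is trivial at $u=0$. Otherwise $|R|\le3\kappa t$ and $t\le3M|u|$, so $uR\le4\kappa t|u|-\kappa t|u|\le12M\kappa u^2-\kappa t|u|$.
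\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
By \eqref{eq:F0}, $F(\nu)\le2n(\log n)^{1/2}$. In particular $\KL(\nu\Vert\Pi)<\infty$, so $\nu$ has finite first moments. Each $\ell_\lambda$ is finite at some point and $r$ is Lipschitz. Hence $\ell_\lambda$ is finite everywhere, with $nM$-Lipschitz derivative $\ell_\lambda'=n(R_\lambda-\xi_\lambda)$. By the Donsker--Varadhan inequality,
\[
-\log\int e^{-\ell_\lambda}\dd\pi\le\int\ell_\lambda\dd\nu_\lambda+\KL(\nu_\lambda\Vert\pi)\le F(\nu),\qquad\text{so}\qquad\nu_\lambda^+\le e^{F(\nu)}\pi.
\]
Put $G_\lambda=G(\ell_\lambda)$, $G=\prod_\lambda G_\lambda$ and $\chi_\lambda(u)=(1+|u|/n^2)\mathds{1}_{G_\lambda^c}(u)$. Using Lemma~\ref{lem:one}(a) on $[-\Gamma,\Gamma]$ and \eqref{eq:tail} outside,
\begin{equation}\label{eq:chi}
\int(e^{\chi_\lambda}-1)\dd\nu_\lambda^+\le e^2n^{-10}+\exp\{1+F(\nu)-(n\log n)/4\}\le n^{-9}.
\end{equation}
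If $\nu$ is $(\log n)$-stationary, this gives $\int\chi_\lambda\dd\nu_\lambda\le n^{-8}$. If $\KL(\nu_\lambda\Vert\nu_\lambda^+)\le n^{-4}$, the Donsker--Varadhan inequality gives $\int\chi_\lambda\dd\nu_\lambda\le n^{-4}+n^{-9}$. In either case $\nu(G^c)\le2n^{-3}$.

Let $\nu^\circ=\nu(\cdot\mid G)$, a product measure with compact support. Couple $\theta\sim\nu$ and $\theta^\circ\sim\nu^\circ$ by keeping $\theta_\lambda$ when it lies in $G_\lambda$, and redrawing it independently from $\nu_\lambda^\circ$ otherwise. Since $\Gamma\le n^2$,
\begin{equation}\label{eq:couple}
\E\|\theta-\theta^\circ\|\le n^2\sum_\lambda\int\chi_\lambda\dd\nu_\lambda\le2/n.
\end{equation}
The functions $R_\lambda^\circ$ formed from $\nu^\circ$ therefore satisfy $|R_\lambda^\circ-R_\lambda|\le2M/n\le\kappa t$. Hence $|R_\lambda^\circ-\ell_\lambda'/n|\le2\kappa t$, and $\nu^\circ$ is stable by Lemma~\ref{lem:one}(b).
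\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\cB$ is open. By Theorem~\ref{thm:reg}, any measure covered by Proposition~\ref{prop:stable} gives it mass at most $2n^{-3}$.

\emph{Part (i) under (B4).} Apply Lemma~\ref{lem:tilt} with $\zeta=\log n$. By \eqref{eq:F0}, the measure $\nu^*$ is covered by Proposition~\ref{prop:stable}. This proves (i), with $2n^{-3}$ in place of $n^{-2}$.

\emph{Part (ii).} It suffices to show that every fixed point has $F(\nu)\le Cn$. Each $\nu_\lambda$ has a bounded density with respect to $\pi$, and so has all moments. Its continuous part has normalised density $g_\lambda\propto e^{-\ell_\lambda-V}$, and integration by parts gives $\int u(\ell_\lambda'+V')(u)g_\lambda(u)\dd u=1$. Since $uV'(u)\ge V(u)-V(0)$,
\[
\E[\theta_\lambda\,\partial_\lambda L(\theta)+V(\theta_\lambda)-V(0)]\le1.
\]
Sum over $\lambda$ and use $L(\theta)\le L(0)+\theta^\top\nabla L(\theta)$, to obtain
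\[
\E L(\theta)+\sum_\lambda\E[V(\theta_\lambda)-V(0)]\le L(0)+p.
\]
Second differences of $\ell_\lambda+V$ with step $0\le v\le n^{-1/2}$ are at most $M+2$. Thus $g_\lambda(u+v)+g_\lambda(u-v)\ge cg_\lambda(u)$, and integrating over $v$ shows that $g_\lambda\le Cn^{1/2}$. Consequently
\[
\log\frac{\mathrm d\nu_\lambda}{\mathrm d\pi}(u)\le\tau+\log(Cn^{1/2})+V(u)-V(0)
\]
for all $u$, including $u=0$. It follows that $F(\nu)\le L(0)+p\{1+\tau+\log(Cn^{1/2})\}\le Cn$.

\emph{Part (iii).} By \eqref{eq:update}, an update lowers $F$ by exactly $\KL(\nu_\lambda\Vert\nu_\lambda^+)$. Since $0\le F\le F(\delta_0)\le Cn$ along the iteration, there are at most $Cn^5$ updates. The final measure is covered by Proposition~\ref{prop:stable}.

\emph{Part (i) without (B4).} Let $b_*$ equal $b$ on $\mathbb I$ and satisfy $b_*''=\min(b'',K)$. Then $b_*\le b$, and (B1)--(B4) hold for $b_*$. Define $L_*$ and $F_*$ accordingly. By Lemma~\ref{lem:loss}, the two losses have the same minimiser and minimum. So $L_*\le L$ and $F_*\le F$. Moreover $L_*=L$ outside $\cB$, because $f_\theta$ takes values in $\mathbb I$ there.

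Let $\nu$ minimise $F_*$ over $\cF_n$, and construct $G$ and $\nu^\circ$ from it as in Proposition~\ref{prop:stable}. As $\nu$ is a fixed point for $L_*$, the bounds \eqref{eq:chi} and \eqref{eq:couple} give $z=\nu(G^c)\le n^{-8}$ and $\E\|\theta-\theta^\circ\|\le n^{-6}$. Also $\|\nabla L_*(\theta^\circ)\|\le nM\|\theta^\circ-\hat\theta\|\le Cn$. By convexity, $\E L_*(\theta^\circ)\le\E L_*(\theta)+Cn^{-5}$. Splitting $\nu$ over $G$ and $G^c$,
\[
(1-z)\KL(\nu^\circ\Vert\Pi)\le\KL(\nu\Vert\Pi)-z\log z-(1-z)\log(1-z).
\]
Since $\KL(\nu\Vert\Pi)\le Cn$ and $\nu^\circ(\cB)=0$, we conclude that
\[
\min_{\cF_n}F\le F(\nu^\circ)=F_*(\nu^\circ)\le\min_{\cF_n}F_*+Cn^{-5}.
\]
Thus $F_*-\min F_*\le F-\min F+Cn^{-5}$ on $\cF_n$, and (i) for $b$ follows from the bound already proved for $b_*$.

\emph{The exact posterior.} Under (B4), the conditional law of $\theta_\lambda$ under $\mu_n$ is the measure $q$ of Lemma~\ref{lem:one} with $\ell=L(\cdot,\theta_{-\lambda})$. Also $\mu_n\le e^{Cn}\Pi$ by \eqref{eq:F0}. By that lemma and \eqref{eq:tail}, the point mass at $\theta$ is stable with $\mu_n$-probability at least $1-n^{-8}$. So $\mu_n(\cB)\le n^{-8}$. Without (B4), passing from $L_*$ to $L$ lowers the unnormalised density on $\cB$ and leaves it unchanged elsewhere, so the bound persists.
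\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
We use Theorem~\ref{thm:main} with $\eta_nb$ in place of $b$, with $Q=n^{-1}\sum_i\delta_{X_i}$, and with $T_\lambda=\eta_nn^{-1}\sum_iY_i\psi_\lambda(X_i)$. Constants may now depend on the model. For large $K$, (C3) gives (B2), and also (B4) when $b''$ is bounded.

For (B1), we use the matrix Chernoff inequality \citep[Thm.~1.1]{tropp} in the following form. Suppose that $n$ i.i.d.\ positive semidefinite $p\times p$ matrices have norm at most $B$, and that their mean has spectrum in $[c,1/c]$. Then their average has spectrum in $[c/2,2/c]$, except with probability at most $2p\exp\{-cn/(8B)\}$. By (W) and (C1), this applies to the matrices $(\psi_\lambda(X_i)\psi_{\lambda'}(X_i))_{\lambda,\lambda'}$ with $B=Cp$. The failure probabilities are summable, because $n/p\asymp(\log n)^2$.

For (B3), the variables $\{Y_i-b'(f_0(X_i))\}\psi_\lambda(X_i)$ are centred, and their $k$th absolute moments are at most $k!\,C^kp^{(k-2)/2}$ for $k\ge2$. Since $p\log n/n\to0$, Bernstein's inequality shows that $|\xi_\lambda|>K(\log n/n)^{1/2}$ has probability at most $2n^{-3}$, for $K$ and then $n$ large. By a union bound and the Borel--Cantelli lemma, (B1) and (B3) hold almost surely for all large $n$, with a nonrandom $K$. This $K$ determines $a_0$.

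As $P_J$ reproduces constants, \eqref{eq:wav} and the uniform continuity of $f_0$ give $\|f_0-P_Jf_0\|_\infty\to0$. Also $pt^2\asymp1/\log n$. So $\bar\varepsilon\to0$, and \eqref{eq:regime} holds for large $n$. Theorem~\ref{thm:main} now gives $\nu_n(\cB)\to0$, which proves (i) because $\varepsilon(x)\le\bar\varepsilon$.

For (ii), write $f_0-P_jf_0=(\mathrm{Id}-P_j)(f_0-q_x)$. By \eqref{eq:wav},
\[
|f_0(y)-P_jf_0(y)|\le CH(\|y-x\|+C2^{-j})^{s(x)},\qquad\text{so}\qquad\beta_j(x)\le CH2^{-js(x)}.
\]
Choose $j$ with $2^j\asymp(n/\log n)^{1/\{2s(x)+d\}}$. Since $s_0\le s(x)\le N$, this level lies in $\{j_0,\dots,J\}$ for all $x$ once $n$ is large. Hence $\varepsilon(x)\le C(\log n/n)^{s(x)/\{2s(x)+d\}}$ for all $x$.
\end{proof}

\end{document}
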